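\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\usepackage{times}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}

\title{A Degree-Free Bethe Bound for Incomplete U-statistics over Arbitrary Sampling Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent, let $G=(V,E)$ be a simple graph on $\{1,\ldots,n\}$, and let
\[
U=\sum_{e=(i,j)\in E}h_e(X_i,X_j),
\]
where the kernels are integrable and may depend on the edge. Edge coloring bounds the tails of $U$ at the price of dividing the exponent by the maximum degree plus one. We prove that, on every such graph and at every threshold $t$, the exponent $-\log\PP(U\geq t)$ is at least one half of the Bethe rate, which is the entropy cost computed as if $G$ were a tree. Likewise, $\E e^U$ is at most the square root of the Bethe partition function of $2U$.

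For bounded kernels of order $m$, we prove a version with Hellinger edge costs. Its constant is linear in the maximum codegree $\Delta$, quadratic in $m$, and free of the degrees. For fixed $m$ and kernels in $[0,1]$, it follows that the naive mean-field variational problem bounds both tail exponents with constant $1-o(1)$ whenever its value is $o(\E U/\Delta)$, up to an arbitrarily small relative change of the threshold. A matching bound holds under a mild additional condition on the degrees or the alphabets.
\end{abstract}

\section{Introduction} \label{sec:Intro}

A U-statistic of order two \citep{hoeffding1948} adds up a kernel over all pairs of observations. If only some of the pairs are evaluated, the result is an incomplete U-statistic \citep{blom1976}. Recently, \citet{ke2026} studied a general form of this object. Let $X_1,\ldots,X_n$ be independent, with laws $P_1,\ldots,P_n$. Given a simple graph $G=(V,E)$ on $V=\{1,\ldots,n\}$ and one kernel for each edge, put
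\beq \label{U}
U:=\sum_{e=(i,j)\in E}h_e(X_i,X_j).
\eeq
Neither symmetry nor homogeneity is required.

The analysis in \citet{ke2026} splits $E$ into $d_{\max}+1$ matchings, where $d_{\max}$ is the maximum degree. It returns the bound for independent summands with the exponent divided by $d_{\max}+1$. Arguments of this kind go back to \citet{hoeffding1963} and \citet{janson2004}, and the inequality of \citet{finner1992} gives the factor $d_{\max}$. This factor is paid whether or not the kernels are able to cooperate. \citet{ke2026} points out two consequences: the variance term can be too large, and degenerate kernels are not handled well.

Finer inequalities are available in terms of a few norms of the kernels \citep{gine2000,adamczak2006,maurer2022}. For multilinear kernels in symmetric variables with regular moments, there are even two-sided estimates \citep{latala2006,meller2026}. These hold up to constant factors in the threshold, and such a factor can change a tail exponent by an arbitrary amount. We aim instead at the exponent at a given threshold, for arbitrary kernels.

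On a tree, there is a classical answer. A {\it local law} $\nu$ consists of a law $\nu_i$ for each node and a coupling $\nu_e$ of $\nu_i$ and $\nu_j$ for each edge $e=(i,j)$. Writing $D$ for relative entropy, define the {\it Bethe rate}
\[
I_B(t):=\inf\biggl\{\sum_{i\in V}D(\nu_i\|P_i)+\sum_{e=(i,j)\in E}D(\nu_e\|\nu_i\otimes\nu_j):\ \sum_{e\in E}\int h_e\,d\nu_e\geq t\biggr\}.
\]
The first sum is the cost of changing the distribution of each observation. The second is the cost of correlating neighbors. On a tree, every local law extends to a Markov random field whose relative entropy is exactly this total, so $I_B(t)$ is the entropy form of the optimal Chernoff exponent. On a graph with cycles, the formula is the Bethe approximation that underlies belief propagation \citep{yedidia2005}, and it can err in either direction.

Our main result says that cycles can never cost more than a factor of two. For every simple graph, all integrable kernels and all $t$,
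\beq \label{headline}
\PP(U\geq t)\leq \exp\bigl\{-\tfrac12 I_B(t)\bigr\}.
\eeq
There is no error term and no loss in $t$. More generally, the two sums may be given the weights $1-\rho$ and $\rho$, for any $\rho\in(0,1)$. The choice $\rho=1/(d_{\max}+1)$ recovers the sub-Gaussian edge-coloring bound with the same constant. The choice $\rho=1/2$ is \eqref{headline}. Letting $\rho\to0$ shows when the tail is governed by product measures alone, which is the {\it naive mean-field} approximation.

For bounded kernels on a hypergraph with edges of size at most $m$, we prove a similar inequality with squared Hellinger distances on the edges. Coloring pays for the number of edges that share a node. Our bound pays only for the number $\Delta$ of edges that share a {\it pair} of nodes, times a polynomial in $m$. For fixed $m$ and kernels in $[0,1]$, we deduce that the mean-field bound holds with the sharp constant as soon as the mean-field cost is $o(\E U/\Delta)$, up to an arbitrarily small relative change of the threshold. This condition cannot be relaxed to $O(\E U/\Delta)$.

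Two lines of work are closest to ours. The first concerns rigorous forms of the Bethe approximation. It is a lower bound on the partition function of binary log-supermodular models \citep{ruozzi2012}, and it describes averages over graph covers \citep{vontobel2013}. The standard upper bound for general models is the tree-reweighted bound of \citet{wainwright2005}, which \citet{ravikumar2004} turned into tail bounds. Its edge weights add up to at most $n-1$, so they deteriorate with the degree just as edge coloring does. To our knowledge, no upper bound with a constant edge weight was known for general pairwise models on general graphs.

The second line is nonlinear large deviations \citep{chatterjee2016,eldan2018,augeri2021,cook2024}, where the mean-field approximation is justified through complexity estimates or regularity lemmas. Optimal ranges were reached by \citet{harel2022} for upper tails of cliques and arithmetic progressions, by counting the relevant cores in each problem, and by \citet{kozma2023} for lower tails of a broad class of polynomials in Bernoulli variables. Our criterion is most useful when $\Delta$ is small. Within that class it covers both tails, general kernels and general sample spaces, and it requires no counting.

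The proof replaces the conditional law on the tail event by a better law on the same event, found by minimizing an entropy functional. The minimizer is automatically entropically independent in the sense of \citet{anari2022}. The idea of gaining such regularity by decreasing a multi-information is due to \citet{austin2018,austin2020}. A related tool is to condition on a random set of coordinates, as in \citet{jain2019} and \citet{kozma2023}. There the conditioned coordinates must be paid for or discarded. Avoiding that step is what keeps the threshold exact and the alphabets arbitrary.

\section{New Concentration Inequalities} \label{sec:Main}

Each $X_i$ takes values in a standard Borel space $\Omega_i$. We write $\Omega=\prod_i\Omega_i$, $P=\bigotimes_iP_i$ and $N=|E|\geq1$. For a law $\mu$ on $\Omega$ and $S\subset V$, the marginal on $S$ is $\mu_S$. Local laws are always required to make each $h_e$ integrable under $\nu_e$. We put $\nu_e^{\otimes}=\bigotimes_{i\in e}\nu_i$ and
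\[
U(\nu)=\sum_{e\in E}\int h_e\,d\nu_e,\qquad \cD(\nu)=\sum_{i\in V}D(\nu_i\|P_i),\qquad \cI(\nu)=\sum_{e\in E}D(\nu_e\|\nu_e^{\otimes}).
\]
The same symbols apply to a law on $\Omega$ through its marginals. An infimum over the empty set is $+\infty$. We often use the Gibbs inequality
\beq \label{gibbs}
\int f\,d\alpha\leq D(\alpha\|\pi)+\log\int e^f\,d\pi,
\eeq
which is an equality when $d\alpha/d\pi$ is proportional to $e^f$.

\begin{thm}[Main result] \label{thm:main}
Let $G$ be a simple graph, and suppose $\E|h_e(X_i,X_j)|<\infty$ for all $e\in E$. Fix $\rho\in(0,1)$ and let $J_\rho=(1-\rho)\cD+\rho\,\cI$. Then, for all $t\in\mathbb{R}$,
\beq \label{main-tail}
\PP(U\geq t)\leq\exp\Bigl\{-\inf_{\nu:\,U(\nu)\geq t}J_\rho(\nu)\Bigr\},
\eeq
and
\beq \label{main-mgf}
\log\E e^{U}\leq\sup_{\nu}\bigl\{U(\nu)-J_\rho(\nu)\bigr\},
\eeq
where $\nu$ ranges over local laws.
\end{thm}

The proof rests on the following lemma. We state it with general weights because it is used again in Section~\ref{sec:Ext}.

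\begin{lem} \label{lem:min}
Suppose $\Omega$ is finite and $P$ has full support. Let $w:\Omega\to[0,1]$ satisfy $\E w=e^{-p}>0$. Given numbers $c_S\geq0$ for $S\subset V$, write $\Psi(\alpha\|\pi)=\sum_Sc_SD(\alpha_S\|\pi_S)$. Let $\mu$ minimize
\[
F(\alpha)=D(\alpha\|P)-\Psi(\alpha\|P)-\int\log w\,d\alpha
\]
over all laws $\alpha$ on $\{w>0\}$. Then $F(\mu)\leq p$,
\beq \label{stationary}
\frac{\mu}{P}=e^{F(\mu)}\,w\prod_S\Bigl(\frac{\mu_S}{P_S}\Bigr)^{c_S}\qquad\mbox{on the support of $\mu$},
\eeq
and
\beq \label{contraction}
\Psi(\alpha\|\mu)\leq D(\alpha\|\mu)\qquad\mbox{for all $\alpha\ll\mu$}.
\eeq
\end{lem}

\begin{proof}
A minimizer exists because $F$ is continuous on a simplex. Testing with $\alpha=e^pwP$ and using $\Psi\geq0$ gives $F(\mu)\leq p$. On the support of $\mu$, define
\[
f=\log\frac{\mu}{P}-\sum_Sc_S\log\frac{\mu_S}{P_S}-\log w.
\]
For $\alpha\ll\mu$, we have the identity
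\[
F(\alpha)=D(\alpha\|\mu)-\Psi(\alpha\|\mu)+\int f\,d\alpha.
\]
The law $\mu$ lies in the relative interior of the simplex $\{\alpha:\alpha\ll\mu\}$. Along this simplex, the first two terms vanish at $\mu$ together with their first derivatives. Minimality therefore forces $f$ to be constant, and the constant is $F(\mu)$. This is \eqref{stationary}. The identity now reads $D(\alpha\|\mu)-\Psi(\alpha\|\mu)=F(\alpha)-F(\mu)\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that for every measurable $w:\Omega\to[0,1]$ with $\E w=e^{-p}>0$, there is a law $\mu$ with bounded density $d\mu/dP$ such that
\beq \label{claim}
J_\rho(\mu)-\int\log w\,d\mu\leq p.
\eeq

{\it Step 1: finite spaces.} Discard the points of probability zero. Apply Lemma~\ref{lem:min} with $c_S=\rho$ for singletons and $c_S=0$ otherwise. Let $Y\sim\mu$, and write $Y_{<i}=(Y_1,\ldots,Y_{i-1})$. For $i\in V$ and $y$ with $\mu_i(y)>0$, define
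\beq \label{test}
\alpha^{i,y}(x)=\mu(x)\,\frac{\PP(Y_i=y\mid Y_{<i}=x_{<i})}{\mu_i(y)}.
\eeq
Under $\alpha^{i,y}$, the first $i-1$ coordinates have the law of $Y_{<i}$ given $Y_i=y$, and the density with respect to $\mu$ depends only on these coordinates. Writing $I$ for mutual information, the chain rule gives
\beq \label{TC}
\sum_i\sum_y\mu_i(y)D(\alpha^{i,y}\|\mu)=\sum_iI(Y_i;Y_{<i})=D(\mu\|P)-\cD(\mu)=:C(\mu).
\eeq
By \eqref{contraction}, $\rho\sum_{j<i}D(\alpha^{i,y}_j\|\mu_j)\leq D(\alpha^{i,y}\|\mu)$. Average over $y$ and sum over $i$. Since each pair of nodes carries at most one edge,
\[
\rho\,\cI(\mu)\leq\rho\sum_{j<i}I(Y_i;Y_j)\leq C(\mu).
\]
On the other hand,
\[
p\geq F(\mu)=(1-\rho)\cD(\mu)+C(\mu)-\int\log w\,d\mu.
\]
This proves \eqref{claim}, and it also shows that
\beq \label{KLbound}
D(\mu\|P)\leq p/(1-\rho).
\eeq
Finally, put $r_i=\mu_i/P_i$. By \eqref{stationary}, $\mu/P\leq e^p\prod_ir_i^{\rho}$. Integrating out all coordinates but the $i$th, and using $\int r_j^\rho\,dP_j\leq1$, we get $r_i\leq e^pr_i^\rho$. Hence $\mu/P$ is bounded by a constant that depends only on $n$, $p$ and $\rho$.

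{\it Step 2: general spaces.} For each $i$, take a refining sequence of finite partitions that generates the $\sigma$-field of $\Omega_i$. Let $w_k$ be the conditional expectation of $w$ given the $k$th product partition. Then $\E w_k=e^{-p}$ and $w_k\to w$ in $L^1(P)$. Step 1 gives a law $\mu^k$, whose density is constant on the cells, satisfying \eqref{KLbound} and satisfying \eqref{claim} for $w_k$.

By \eqref{KLbound}, these densities are uniformly integrable. Along a subsequence, they converge weakly in $L^1(P)$ to the density of a law $\mu$. The uniform bound on the densities passes to the limit. Each divergence in $J_\rho$ is the supremum of its values on the finite product partitions, and each such value is lower semicontinuous in the cell probabilities. Thus $J_\rho(\mu)\leq\liminf_kJ_\rho(\mu^k)$. For $\delta>0$, uniform integrability and weak convergence give
\[
\int\log(w_k\vee\delta)\,d\mu^k\to\int\log(w\vee\delta)\,d\mu.
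\]
So \eqref{claim} holds with $w\vee\delta$ inside the integral, and we let $\delta\downarrow0$.

{\it Step 3: conclusion.} Since $d\mu/dP$ is bounded, the marginals of $\mu$ form a local law, and $U(\mu)=\int U\,d\mu$. If $\PP(U\geq t)>0$, take $w=1\{U\geq t\}$. Then \eqref{claim} forces $\mu(U\geq t)=1$, so $U(\mu)\geq t$ and $J_\rho(\mu)\leq-\log\PP(U\geq t)$. This is \eqref{main-tail}. Next, take $w=e^{(U\wedge M)-M}$. Then \eqref{claim} gives $\log\E e^{U\wedge M}\leq U(\mu)-J_\rho(\mu)$, and \eqref{main-mgf} follows as $M\to\infty$.
\end{proof}

We now examine several choices of $\rho$. First let $\rho=1/(d_{\max}+1)$, so that $1-\rho=\rho\,d_{\max}$. For $e=(i,j)$,
\[
D(\nu_e\|P_e)=D(\nu_e\|\nu_e^\otimes)+D(\nu_i\|P_i)+D(\nu_j\|P_j).
\]
Hence $J_\rho(\nu)\geq\rho\sum_eD(\nu_e\|P_e)$. By \eqref{main-mgf} and \eqref{gibbs},
\[
\log\E e^{\lambda U}\leq\frac{1}{d_{\max}+1}\sum_{e\in E}\log\E e^{(d_{\max}+1)\lambda h_e}.
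\]
For sub-Gaussian kernels, this gives Corollary 2 of \citet{ke2026} with the same constant, although Vizing's theorem has not been used.

The second choice is $\rho=1/2$. Define the Bethe partition function by $\log Z_B(U)=\sup_\nu\{U(\nu)-\cD(\nu)-\cI(\nu)\}$.

\begin{cor}[Bethe bound] \label{cor:bethe}
Under the assumptions of Theorem~\ref{thm:main}, for all $t$,
\[
\PP(U\geq t)\leq e^{-I_B(t)/2}\qquad\mbox{and}\qquad\E e^{U}\leq Z_B(2U)^{1/2}.
\]
\end{cor}

This bound is close to optimal in two senses. First, suppose the $\Omega_i$ are finite. \citet{vontobel2013} showed that $Z_B(U)$ is the limit superior, as $M\to\infty$, of the $M$th root of the average of $\E e^U$ over the $M$-fold covers of $G$, where a cover inherits the laws and kernels. Consider any upper bound on $\log\E e^{\lambda U}$ that holds on all graphs and is multiplied by $M$ on $M$-fold covers, as the coloring bound is. Such a bound must be at least $\log Z_B(\lambda U)$. Corollary~\ref{cor:bethe} achieves $\frac12\log Z_B(2\lambda U)$.

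Second, the weights cannot be much larger. Suppose \eqref{main-tail} always held with $a\cD+b\,\cI$ in place of $J_\rho$. Take fair bits on the complete graph with $k$ nodes, $h_e=1\{X_i=X_j\}$ and $t=N$. Then $\PP(U\geq t)=2^{-(k-1)}$. In a feasible local law, all $\nu_i$ coincide. If their entropy is $z\in[0,\log2]$, then $\cD=k(\log2-z)$ and $\cI=\binom k2z$. Minimizing over $z$, we see that for every $k\geq2$,
\[
a\leq1-1/k\qquad\mbox{or}\qquad b\leq2/k.
\]
With $k=3$, the constant $1/2$ in \eqref{headline} cannot be raised above $2/3$. Also, $a=1$ forces $b=0$, so some loss in the node term is unavoidable.

The third choice adapts $\rho$ to the problem. For bounded kernels, define the mean-field costs
\begin{align*}
\Phi_+(s)&=\inf\{D(Q\|P):\ Q\mbox{ a product law},\ \E_QU\geq s\},\\
\Phi_-(s)&=\inf\{D(Q\|P):\ Q\mbox{ a product law},\ \E_QU\leq s\}.
\end{align*}
The next result separates a deviation into two parts. The mean is moved to $s$ by a product law, and the rest is charged as if the edges were independent.

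\begin{cor}[Hoeffding-type and Poisson-type] \label{cor:harmonic}
Let $G$ be a simple graph and $s<t$. Then
\[
\PP(U\geq t)\leq\exp\biggl\{-\Bigl(\frac1{\Phi_+(s)}+\frac1\Pi\Bigr)^{-1}\biggr\}
\]
in each of the following cases:
\begin{itemize}
\item[(a)] each $h_e$ takes values in an interval of length $b_e$, and $\Pi=2(t-s)^2/\sum_eb_e^2$;
\item[(b)] $0\leq h_e\leq1$ for all $e$, $s>0$, and $\Pi=t\log(t/s)-t+s$.
\end{itemize}
\end{cor}

\begin{proof}
Let $U(\nu)\geq t$ and $Q=\bigotimes_i\nu_i$. If $\E_QU\geq s$, then $\cD(\nu)\geq\Phi_+(s)$. Otherwise, \eqref{gibbs} gives, for $\lambda>0$,
\[
\cI(\nu)\geq\lambda t-\sum_e\log\int e^{\lambda h_e}\,d\nu_e^\otimes.
\]
In case (a), the sum is at most $\lambda s+\lambda^2\sum_eb_e^2/8$, by Hoeffding's lemma. In case (b), it is at most $(e^\lambda-1)s$. Optimizing over $\lambda$ gives $\cI(\nu)\geq\Pi$. Hence $J_\rho(\nu)\geq\min\{(1-\rho)\Phi_+(s),\rho\Pi\}$, and it remains to optimize over $\rho$.
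\end{proof}

If one of $\Phi_+(s)$ and $\Pi$ is much smaller than the other, it appears in the exponent with constant $1-o(1)$.

To illustrate, we return to the two issues raised by \citet{ke2026}, in case (a). Let $g_i(x)=\E[U\mid X_i=x]-\E U$, $v=\sum_i\mathrm{Var}(g_i(X_i))$ and $c=\max_i\sup|g_i|$. Let $\beta$ be the largest eigenvalue of the adjacency matrix of $G$ weighted by $b_e$. For a product law $Q$ with $D(Q\|P)=r$,
\begin{align*}
\E_QU-\E U&=\sum_i\int g_i\,dQ_i+\sum_{e=(i,j)}\int h_e\,d\bigl[(Q_i-P_i)\otimes(Q_j-P_j)\bigr]\\
&\leq\sqrt{2vr}+cr/3+\beta r/2.
\end{align*}
For the first sum we used \eqref{gibbs} and Bernstein's bound on the moment generating function. For the second, Pinsker's inequality bounds each term by $b_e\{D(Q_i\|P_i)D(Q_j\|P_j)\}^{1/2}$. It follows that $\Phi_+(\E U+x)\geq x^2/\{2v+(2c/3+\beta)x\}$. So for all $x,y>0$,
\[
\PP(U-\E U\geq x+y)\leq\exp\biggl\{-\Bigl(\frac{2v}{x^2}+\frac{2c/3+\beta}{x}+\frac{\sum_eb_e^2}{2y^2}\Bigr)^{-1}\biggr\}.
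\]
The first term carries the variance of the H\'ajek projection, with the Gaussian constant. For degenerate kernels, $v=c=0$, and the last term has no degree factor. Bounds of a similar shape are known \citep{gine2000,maurer2022}. The advantage of Corollary~\ref{cor:harmonic} is that $\Phi_+$ need not be relaxed in this way, which we exploit in Section~\ref{subsec:exact}.

\section{Extensions} \label{sec:Ext}

We first treat kernels of higher order. We then use the resulting inequality to obtain tail exponents with sharp constants.

\subsection{Order-$m$ incomplete U-statistics} \label{subsec:hyper}

Fix $m\geq2$. Let $G=(V,E)$ now be a hypergraph whose edges have at most $m$ nodes, and let
\beq \label{Um}
U=\sum_{e\in E}h_e(X_e),\qquad X_e=(X_i)_{i\in e}.
\eeq
Let $\Delta\geq1$ be an integer such that any two distinct nodes lie in at most $\Delta$ common edges. For a linear hypergraph, we may take $\Delta=1$, however large the degrees are. Local laws, $U(\nu)$, $\cD(\nu)$ and $\Phi_\pm$ are defined as before. With $H^2(\alpha,\pi)=\int(\sqrt{d\alpha}-\sqrt{d\pi})^2$, put
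\[
\cH(\nu)=\sum_{e\in E}H^2(\nu_e,\nu_e^\otimes).
\]

\begin{thm}[General $m$] \label{thm:hyper}
Suppose the kernels in \eqref{Um} are bounded. For $\rho\in(0,1)$, let
\[
\gamma=\frac{(1-\rho)^2\rho^{2m-3}}{8\Delta}.
\]
Then \eqref{main-tail} and \eqref{main-mgf} hold with $(1-\rho)\cD+\gamma\cH$ in place of $J_\rho$. In particular, for all $t$,
\beq \label{hyper-tail}
\PP(U\geq t)\leq\exp\biggl\{-\inf_{\nu:\,U(\nu)\geq t}\Bigl(\frac{\cD(\nu)}{m}+\frac{\cH(\nu)}{60m^2\Delta}\Bigr)\biggr\}.
\eeq
\end{thm}

There is a new difficulty. On a graph, an edge at node $i$ has a single other endpoint, so one inequality for single coordinates serves every $i$. On a hypergraph, the sets $e\setminus\{i\}$ are blocks, and they are arranged differently for each $i$. We need one law $\mu$ that is good for all these families of blocks. The next lemma shows that it is enough for $\mu$ to contract entropy under random erasure of coordinates. Its proof combines the entropy duality of \citet{carlen2009} with an iteration in the style of \citet{aida1994}.

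We use the following form of the inequality of \citet{finner1992}. If $f_1,f_2,\ldots$ are finitely many nonnegative functions of independent variables, and each variable enters at most $\Delta$ of them, then $\E\prod_kf_k\leq\prod_k(\E f_k^\Delta)^{1/\Delta}$.

\begin{lem} \label{lem:blocks}
Let $\Omega$ be finite, and let $S\subset V$ contain each node independently with probability $\rho^2$. Suppose a law $\mu$ satisfies
\beq \label{erasure}
\E_SD(\alpha_S\|\mu_S)\leq\rho D(\alpha\|\mu)\qquad\mbox{for all $\alpha\ll\mu$}.
\eeq
Let $B_1,B_2,\ldots$ be finitely many sets of at most $m-1$ nodes, with each node in at most $\Delta$ of them. Then, for all $\alpha\ll\mu$,
\[
\sum_kH^2(\alpha_{B_k},\mu_{B_k})\leq K\,D(\alpha\|\mu),\qquad\mbox{where}\quad K=\frac{\Delta\rho^{3-2m}}{1-\rho}.
\]
\end{lem}

\begin{proof}
Consider a family $u=(u_k)$, where $u_k$ is a function of $x_{B_k}$ with values in $(-\infty,1/K)$. Write $\Lambda(u)=\log\E_\mu\exp(\sum_ku_k)$. Put $s_k=\PP(B_k\subset S)\geq\rho^{2m-2}$ and
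\[
\varphi_S=\rho\sum_k\frac{1\{B_k\subset S\}}{s_k}\,u_k.
\]
This is a function of $x_S$, and $\E_S\varphi_S=\rho\sum_ku_k$. Let $\pi$ be the law proportional to $\exp(\sum_ku_k)\mu$. Then
\begin{align*}
\rho\Lambda(u)&=\E_S\E_\pi\varphi_S-\rho D(\pi\|\mu)\\
&\leq\E_S\bigl[\E_\pi\varphi_S-D(\pi_S\|\mu_S)\bigr]&&\mbox{(by \eqref{erasure})}\\
&\leq\E_S\log\E_\mu e^{\varphi_S}&&\mbox{(by \eqref{gibbs})}\\
&\leq\log\E_\mu\E_Se^{\varphi_S}&&\mbox{(by Jensen's inequality)}.
\end{align*}
Let $\kappa=(1-\rho)K$ and $\kappa_k=\Delta\rho/s_k\leq\kappa$. Fix $x$, and apply Finner's inequality to the independent indicators $1\{j\in S\}$. Since $e^z-1\leq z/(1-z)$ for $z<1$,
\[
\log\E_Se^{\varphi_S}\leq\frac1\Delta\sum_k\log\bigl\{1+s_k(e^{\kappa_ku_k}-1)\bigr\}\leq\sum_k\frac{\rho u_k}{1-\kappa_ku_k}\leq\sum_k\psi(u_k),
\]
where $\psi(z)=\rho z/(1-\kappa z)$. The last step holds for either sign of $u_k$, because $z/(1-az)$ is nondecreasing in $a$ while $az<1$. We have shown that
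\[
\Lambda(u)\leq\rho^{-1}\Lambda(\psi\circ u).
\]

The map $\psi$ is increasing and fixes $1/K$, so it maps $(-\infty,1/K)$ into itself and the inequality can be iterated. On this interval, the function $\Gamma(z)=z/(1-Kz)$ satisfies $z\leq\Gamma(z)$ and $\Gamma(\psi(z))=\rho\,\Gamma(z)$. The $j$th iterate of $\psi$ is therefore at most $\rho^j\Gamma$. As $\Lambda$ is monotone,
\[
\Lambda(u)\leq\lim_{j\to\infty}\rho^{-j}\Lambda(\rho^j\,\Gamma\circ u)=\sum_k\E_\mu\Gamma(u_k).
\]
Together with \eqref{gibbs}, this gives
\[
D(\alpha\|\mu)\geq\sum_k\E_\mu\bigl[r_ku_k-\Gamma(u_k)\bigr],\qquad\mbox{where}\quad r_k=\alpha_{B_k}/\mu_{B_k}.
\]
By continuity, we may assume that $\alpha$ and $\mu$ have the same support. On the support, choose $Ku_k=1-r_k^{-1/2}$. Then $K\Gamma(u_k)=r_k^{1/2}-1$, and the expression in brackets equals $(r_k^{1/2}-1)^2/K$.
\end{proof}

We also need an approximate chain rule for the Hellinger distance. Inequalities of this type are due to \citet{jayram2009}. We include a proof.

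\begin{lem} \label{lem:chain}
Let $\pi$ be a law on a product of $k$ finite sets, and let $\pi^\otimes$ be the product of its marginals. Then
\[
H^2(\pi,\pi^\otimes)\leq8\sum_{j=1}^kH^2(\pi_{\leq j},\,\pi_{<j}\otimes\pi_j).
\]
\end{lem}

\begin{proof}
Let $Y\sim\pi$, $W_0=1$ and $W_j=\{\pi^\otimes_{\leq j}(Y_{\leq j})/\pi_{\leq j}(Y_{\leq j})\}^{1/2}$. Let $2\delta_j$ be the squared Hellinger distance between $\pi_j$ and the law of $Y_j$ given $Y_{<j}$. With $\delta=\sum_j\E\delta_j$, the sum in the statement equals $2\delta$, and the left side equals $2(1-\E W_k)$. Moreover, $\E[W_j\mid Y_{<j}]=W_{j-1}(1-\delta_j)$, and $W_j^2$ is a supermartingale.

Let $T$ be the first $j$ with $W_j>3$, and let $T=k$ if there is none. Then
\[
1-\E W_T=\sum_j\E\bigl[1\{j\leq T\}W_{j-1}\delta_j\bigr]\leq3\delta.
\]
Since $\E W_T^2\leq1$, it follows that $\E(W_T-1)^2\leq6\delta$. If $W_T\leq3$, then $W_k=W_T$. If $W_T>3$, then $W_T\leq\frac34(W_T-1)^2$. Hence $\E W_k\geq\E W_T-\frac92\delta\geq1-8\delta$.
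\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
We follow the proof of Theorem~\ref{thm:main}, starting with finite $\Omega$. Let $S$ be the random set in Lemma~\ref{lem:blocks}, and apply Lemma~\ref{lem:min} with $\Psi(\alpha\|\pi)=\rho^{-1}\E_SD(\alpha_S\|\pi_S)$. By \eqref{contraction}, the minimizer $\mu$ satisfies \eqref{erasure}.

Let $Y\sim\mu$. By the chain rule,
\[
D(\mu_S\|P_S)\leq\sum_{i\in S}\bigl\{D(\mu_i\|P_i)+I(Y_i;Y_{<i})\bigr\}.
\]
Averaging over $S$ gives Shearer's inequality $\E_SD(\mu_S\|P_S)\leq\rho^2D(\mu\|P)$. Thus $F(\mu)\leq p$ implies
\beq \label{hyper-F}
(1-\rho)\{\cD(\mu)+C(\mu)\}-\int\log w\,d\mu\leq p.
\eeq
In particular, \eqref{KLbound} holds.

Fix $i$. For each edge $e\ni i$, let $B_{e,i}=\{j\in e:j<i\}$. These sets have at most $m-1$ nodes. A node $j$ belongs to $B_{e,i}$ only if $e$ contains both $i$ and $j$, so it belongs to at most $\Delta$ of them. Apply Lemma~\ref{lem:blocks} to the law $\alpha^{i,y}$ in \eqref{test}, and average over $y\sim\mu_i$. This yields
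\[
\sum_{e\ni i}H^2\bigl(\mu_{B_{e,i}\cup\{i\}},\,\mu_{B_{e,i}}\otimes\mu_i\bigr)\leq K\,I(Y_i;Y_{<i}).
\]
Summing over $i$, and using Lemma~\ref{lem:chain} on each edge, we get $\cH(\mu)\leq8K\,C(\mu)$. Since $\gamma=(1-\rho)/(8K)$, inequality \eqref{hyper-F} gives \eqref{claim} with $(1-\rho)\cD+\gamma\cH$ in place of $J_\rho$.

The limiting argument in Step 2 applies, because \eqref{KLbound} holds and $H^2$ is also the supremum of its values on the finite partitions. In Step 3, the bound on the density was needed only to make the kernels integrable, and they are now bounded. Finally, \eqref{hyper-tail} is the case $\rho=1-1/m$, for which $\rho^{2m-3}\geq e^{-2}$.
\end{proof}

A polynomial dependence on $m$ is necessary even when $\Delta=1$. Let the edges be the lines of the projective plane over the field with $2^k$ elements. Then $m=2^k+1$ and $n=N=4^k+2^k+1$. Let the $X_i$ be fair bits, and let $h_e$ indicate that $\sum_{i\in e}X_i$ is even. The incidence matrix has rank $3^k+1$ modulo $2$ \citep{graham1966}, so $\PP(U\geq N)=2^{-3^k-1}$.

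Now take a local law with $U(\nu)\geq N$, and call $i$ balanced if $\nu_i(1)\in[1/4,3/4]$. By Pinsker's inequality, an unbalanced node contributes at least $1/8$ to $\cD(\nu)$. An edge with a balanced node has odd parity with probability at least $1/4$ under $\nu_e^\otimes$ and probability zero under $\nu_e$. It therefore contributes at least $1/4$ to $\cH(\nu)$. Every node lies in $m$ edges, so there are at least as many such edges as balanced nodes. Hence $\cD(\nu)+\cH(\nu)\geq n/8$. A universal bound with exponent $a_m\inf(\cD+\cH)$ must therefore have $a_m=O(m^{-0.41})$ along these values of $m$. Since $H^2\leq D$, the same is true with $\cI$ in place of $\cH$.

\subsection{Tail exponents with sharp constants} \label{subsec:exact}

In Theorem~\ref{thm:hyper}, the coefficient of $\cD$ can be made arbitrarily close to one. This leads to a general criterion for the mean-field approximation.

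\begin{thm}[Mean-field criterion] \label{thm:exact}
Fix $m\geq2$ and $\tau>0$ with $\tau\neq1$. Consider a sequence of statistics \eqref{Um} with $0\leq h_e\leq1$ and $\theta:=\E U>0$. The hypergraph, the kernels and the laws may all vary along the sequence. Define
\begin{align*}
R&=-\log\PP(U\geq\tau\theta),\quad\phi(a)=\Phi_+(a\theta),&&\mbox{if $\tau>1$},\\
R&=-\log\PP(U\leq\tau\theta),\quad\phi(a)=\Phi_-(a\theta),&&\mbox{if $\tau<1$}.
\end{align*}
Fix $\tau',\tau''$ with $1<\tau'<\tau<\tau''$ in the first case and $1>\tau'>\tau>\tau''>0$ in the second. If
\beq \label{criterion}
\phi(\tau)=o(\theta/\Delta),
\eeq
then $R\geq(1-o(1))\,\phi(\tau')$. Suppose, in addition, that one of the following holds:
\begin{itemize}
\item[(i)] $d_{\max}=o(\theta)$ and $\phi(\tau)\to\infty$;
\item[(ii)] each $\Omega_i$ is finite, all its points have probability at least $e^{-L}$, and $(1+L)\log(N+1)=o(\phi(\tau))$.
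\end{itemize}
Then
\beq \label{sandwich}
(1-o(1))\,\phi(\tau')\leq R\leq(1+o(1))\,\phi(\tau'').
\eeq
\end{thm}

\begin{proof}
Let $\nu$ be a local law and $Q=\bigotimes_i\nu_i$. The numbers $\sqrt{U(\nu)}$ and $\sqrt{\E_QU}$ are the $L^2$ norms of the families $(\sqrt{h_e\,d\nu_e})_e$ and $(\sqrt{h_e\,d\nu_e^\otimes})_e$. Since $h_e\leq1$, the triangle inequality gives
\[
\bigl(\sqrt{U(\nu)}-\sqrt{\E_QU}\bigr)^2\leq\cH(\nu).
\]
Suppose $\tau>1$ and $U(\nu)\geq\tau\theta$. If $\E_QU\geq\tau'\theta$, then $\cD(\nu)\geq\phi(\tau')$. Otherwise, $\cH(\nu)\geq(\sqrt\tau-\sqrt{\tau'})^2\theta$. The case $\tau<1$ is the same with the inequalities on the means reversed. Theorem~\ref{thm:hyper}, applied to $U$ or $-U$, gives
\beq \label{finite-sample}
R\geq\min\bigl\{(1-\rho)\phi(\tau'),\ \gamma(\sqrt\tau-\sqrt{\tau'})^2\theta\bigr\}.
\eeq
For fixed $\rho$, the second term is a constant multiple of $\theta/\Delta$. Since $\phi(\tau')\leq\phi(\tau)$, the minimum is eventually the first term. As $\rho$ is arbitrary, the lower bound on $R$ follows.

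The upper bound is a standard change of measure. Let $A$ be the tail event, and let $Q$ be any product law that is feasible for $\phi(\tau'')$. Note that $\phi(\tau'')\geq\phi(\tau)$.

Assume (i). Each edge meets at most $m\,d_{\max}$ edges, so $\mathrm{Var}_Q(U)\leq m\,d_{\max}\E_QU$. By Chebyshev's inequality,
\[
Q(A^c)\leq\frac{m\,d_{\max}\E_QU}{(\E_QU-\tau\theta)^2}\leq\frac{m\,d_{\max}\tau''}{(\tau''-\tau)^2\theta}=o(1).
\]
Data processing gives $D(Q\|P)\geq Q(A)R-\log2$, and we take the infimum over $Q$.

Assume (ii). Then $\phi(\tau)\to\infty$, so $\theta\to\infty$ by \eqref{criterion}. Since $0\leq U\leq N$, Markov's inequality gives $Q(A)\geq|\tau''-\tau|\theta/N$, which is eventually at least $1/N$. Fix $\epsilon>0$ and let $\eta=\epsilon/(1+L)$. For $0\leq r\leq e^L$,
\[
r^{1+\eta}-1-(1+\eta)(r-1)\leq\eta e^{\epsilon}(r\log r-r+1).
\]
Indeed, both sides vanish at $r=1$ with their first derivatives, and the second derivatives are ordered because $(1+\eta)e^{\eta L}\leq e^\epsilon$. Applying this to each density $Q_i/P_i$ gives $\log\E(Q/P)^{1+\eta}\leq\eta e^\epsilon D(Q\|P)$. By H\"older's inequality, $Q(A)^{1+\eta}\leq P(A)^\eta\,\E(Q/P)^{1+\eta}$. Therefore
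\[
R\leq e^\epsilon D(Q\|P)+(1+1/\eta)\log N.
\]
The last term is $o(\phi(\tau))$. Take the infimum over $Q$, and then let $\epsilon\downarrow0$.
\end{proof}

Condition \eqref{criterion} cannot be relaxed to $\phi(\tau)=O(\theta/\Delta)$. Take fair bits on a perfect matching, with $h_e=1\{X_i=X_j\}$ and $1<\tau<2$. Then $\theta=N/2$ and $\phi(\tau)\leq2N\log2$. Pinsker's inequality gives $\E_QU-\theta\leq D(Q\|P)/2$, so $\phi(\tau')\geq(\tau'-1)N$. However, $U$ is binomial, so $R\leq(\tau-1)^2N+o(N)$. The lower bound on $R$ fails when $\tau'$ is close to $\tau$.

To check \eqref{criterion}, it is enough to exhibit one cheap product law. We give an example. A {\it simplex} in an $r$-uniform hypergraph is a set of $r+1$ points all of whose $r$-subsets are present.

\begin{cor}[Simplices in a random hypergraph] \label{cor:simplex}
Fix $r\geq2$ and $1<\tau'<\tau<\tau''$. Include each $r$-subset of $\{1,\ldots,\ell\}$ independently with probability $q$, and let $U$ be the number of simplices. If $\ell\to\infty$, $q\to0$ and $\ell q/\log\ell\to\infty$, then \eqref{sandwich} holds.
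\end{cor}

\begin{proof}
The variables are the indicators of the $r$-subsets, and $m=r+1$. Two distinct $r$-subsets lie in at most one set of $r+1$ points, so $\Delta=1$. Also, $(r+1)!\,\theta\sim(\ell q)^{r+1}$. For a large constant $M$, making all $r$-subsets of $\lceil M\ell q\rceil$ fixed points present creates at least $\tau\theta$ simplices. Hence
\[
\phi(\tau)=O\bigl((\ell q)^r\log(1/q)\bigr)=o(\theta),
\]
which is \eqref{criterion}.

It remains to check (ii), where $(1+L)\log(N+1)=O(\log^2\ell)$. Let $Q$ be a product law with $\E_QU\geq\tau\theta$, and let $y_f$ be the probability it gives to the $r$-subset $f$. Each point of a simplex lies in $r$ of its $r$-subsets, so Finner's inequality gives
\[
(r+1)!\,\E_QU\leq\Bigl(r!\sum_fy_f^r\Bigr)^{(r+1)/r}.
\]
Thus $r!\sum_fy_f^r\geq(\tau^{r/(r+1)}-o(1))(\ell q)^r$. Fix $a$ with $1<a<\tau^{1/(r+1)}$. The terms with $y_f\leq aq$ contribute at most $a^r(\ell q)^r$, so the remaining terms contribute at least a constant multiple of $(\ell q)^r$. Each remaining coordinate has relative entropy at least
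\[
y_f\log(y_f/q)-y_f+q\geq(\log a-1+1/a)\,y_f^r.
\]
So $\phi(\tau)$ is at least a constant multiple of $(\ell q)^r$, which is of larger order than $\log^2\ell$.
\end{proof}

For $r=2$, this is the upper tail of the triangle count. The range $q\gg(\log\ell)/\ell$ is the one obtained by \citet{harel2022}, who also evaluated the rate and showed that the tail is Poissonian for $1/\ell\ll q\ll(\log\ell)/\ell$. For $r\geq3$, the reduction to the mean-field problem that we know of \citep{cook2024} requires $q\geq\ell^{-c}$ for a constant $c=c(r)<1$. For the lower tail, deleting every $r$-subset shows that \eqref{criterion} holds when $\ell^{-1/r}\ll q\leq1/2$. This agrees with the threshold of \citet{kozma2023}. Both thresholds thus come from the single inequality \eqref{finite-sample}.

\section{Discussion} \label{sec:Discuss}

Edges that share a node can cooperate in many ways. Our results show that, up to a constant factor in the exponent, all of this cooperation is accounted for by changing the laws of the individual observations. Once that change is paid for, the edges of a simple graph may be treated separately, as on a tree. The same applies to the doubly indexed statistics of \citet{ke2026}, which are of the form \eqref{U} on a larger simple graph.

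The results have limitations. The variational problems are not convex, and we do not solve them in general; in particular, Corollary~\ref{cor:simplex} is a reduction and does not evaluate the rate. For $m\geq3$, our edge cost is a Hellinger distance, which is weaker than relative entropy. This is why Theorem~\ref{thm:hyper} is stated for bounded kernels, and why it misses the logarithmic factor in far Poisson tails. We do not know whether \eqref{headline} itself holds for all linear hypergraphs, with a constant depending only on $m$.

Two further questions remain open. The best constant in \eqref{headline} lies between $1/2$ and $2/3$, and we have not determined it. Also, $\Delta$ is a worst-case codegree. For counts of larger cliques in a sparse random graph, it is far above the codegree in a typical configuration, so Theorem~\ref{thm:exact} does not reach the optimal range there. A version of Theorem~\ref{thm:hyper} with typical codegrees would be of interest.

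\end{document}
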